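# Gaussian Phase Retrieval with Heavy Tails and Compromised Sensors: Corruption Squares the Number of Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust phase retrieval is motivated by networks in which some sensors are compromised. Existing guarantees ignore which sensor sent which measurement, and the corruption they tolerate decays with the noise-to-signal ratio $r$. We let each of $N$ sensors report $k$ noisy Gaussian measurements of $x^*\in\mathbb R^n$, and let a strong adversary rewrite an $\epsilon$-fraction of the sensors. Without an adversary, about $N_0=nr^2/k$ sensors are needed. Once $k\gtrsim\epsilon r^2$, we show that $\tilde O(N_0)$ sensors still suffice statistically, for any $\epsilon$ bounded away from $1/2$. Efficient recovery behaves differently. For $\epsilon\gtrsim1/r$ we give a polynomial-time algorithm using $\tilde O(N_0+\epsilon^2N_0^2)$ sensors, and a low-degree lower bound that matches it in all of $n,k,r,\epsilon$ up to logarithms. For a known noise law we also find the exact corruption level at which the square appears. For a unit signal it is $2/\omega$ under Laplace noise of scale $\omega$, and it is never reached under Gaussian noise.

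## 1 Introduction

**Phase retrieval.** An unknown $x^*\in\mathbb R^n$ is observed through responses $y=\langle a,x^*\rangle^2+\zeta$, where $a$ is a sensing vector and $\zeta$ is noise. The sign of $x^*$ is lost, so the error of an estimate is $\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|$.

**Motivation for corrupting whole sensors.** Das and Batra [7] gave the first polynomial-time algorithm for this problem with heavy-tailed noise and adversarial corruption of both $a$ and $y$. They motivate the adversary by sensor networks with a minority of compromised devices, and then let it choose individual measurements. But a device reports many measurements, and the aggregator knows which device sent each one. We ask what this knowledge is worth.

There is reason to expect a large gain. The algorithm of [7] needs $\epsilon\lesssim r^{-4}$, and its authors ask whether the dependence on $r$ can be removed. For individual measurements it cannot (Remark 4.4). Averaging within a sensor, however, divides the noise by $\sqrt k$.

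**Measurement error model.** We use two models.

**Model 1.1 (Heavy-tailed noise and compromised sensors).** Sensor $j\in[N]$ holds
$$y_{ji}=\langle a_{ji},x^*\rangle^2+\mu_j+\zeta_{ji},\qquad i\in[k].$$
The offsets $\mu_j$ are arbitrary and unknown. The pairs $(a_{ji},\zeta_{ji})$ are i.i.d., with $a\sim\mathcal N(0,I_n)$ and
$$\mathbb E[\zeta\mid a]=0,\qquad \mathbb E[\zeta^2\mid a]\le\sigma^2\le K_4^2,\qquad \mathbb E[\zeta^4\mid a]\le K_4^4.$$
An adversary who sees $x^*$ and all the data replaces the sensing vectors and responses of at most $\epsilon N$ sensors. The learner knows $\epsilon<1/2$ and numbers $S,r$ such that $K_4+\|x^*\|^2\le S\le r\|x^*\|^2$. We write
$$N_0=nr^2/k.$$

**Model 1.2 (Known independent noise).** The sensors and the adversary are as above, with $\|x^*\|=1$ and all $\mu_j=0$. The noise is independent of $a$ and has a known law, with no moment assumption. For $z\sim\mathcal N(0,1)$ and $y=z^2+\zeta$, define
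$$m(y)=\mathbb E[z^2\mid y],\qquad \epsilon_c=1-\frac1{\operatorname{ess\,sup}m}.$$

**Prior work on robust phase retrieval and on untrusted batches.** Buna and Rebeschini [1] treated corrupted sensing vectors and heavy tails in exponential time, and [7] made the running time polynomial. Near-linear time algorithms are given in [14] without noise and in [8] with noise. The tolerance in [8] also decays as $r^{-4}$.

Corruption of whole batches was introduced by Qiao and Valiant [24] for discrete distributions, with efficient algorithms in [4, 18]. In list-decodable linear regression, batches of dimension-independent size remove a computational barrier [6, 10]. We know of no earlier study of phase retrieval in this model.

**Our results.** Grouping removes the dependence of $\epsilon$ on $r$ as soon as $k\gtrsim r^2$, at almost no statistical cost. For efficient algorithms it has a large cost, which we determine. The table gives the total number $Nk$ of measurements for a fixed noise law with four moments, a fixed $\epsilon$, and $C\le k\le n$.

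| | Unlimited time | Polynomial time | Low-degree lower bound |
|---|---|---|---|
| $\epsilon<\min(\epsilon_c,1/2)$ | $O(n)$ | $O(n)$ | |
| $\epsilon_c<\epsilon<1/2$ | $O(n\log n)$ | $\tilde O(n^2/k)$ | $\tilde\Omega(n^2/k)$ |

Above the threshold, the last two bounds become near-linear only when each sensor has almost enough data to solve the problem alone. The lower bounds are theorems about polynomial tests. They are standard evidence of hardness [19], and they do not rule out every polynomial-time algorithm.

## 2 Techniques

**Spectral initialization and gradient descent.** As in [1, 7], we first find a point near $\pm x^*$ and then run robust gradient descent. The second stage benefits directly from grouping, because averaging a sensor's gradients divides their covariance by $k$. The difficulty lies in the first stage.

**Prior techniques.** Each sensor can form a matrix $M_j$ with mean close to $x^*x^{*\top}$. The robust PCA step of [7] does not apply, since $M_j$ is not positive semidefinite. Treating $M_j$ as a vector in $\mathbb R^{n^2}$ and applying Theorem 3.1 requires $nN_0$ sensors, that is, $n^2r^2$ measurements for every $k$. Aggregating local eigenvector estimates, as in [2], requires those estimates to be informative, which fails when $k\ll nr^2$.

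### 2.1 Our technical contribution

**Why a square appears.** Compromised sensors can report responses with exactly the honest law, and choose their sensing vectors so that the pooled data satisfy $\mathbb E[aa^\top\mid y]=I$. The strongest remaining signal is the correlation between two measurements of the *same* sensor. This is an order-four tensor, estimated from $Nk^2$ pairs. Low-degree tests need about $n^2$ pairs to detect it.

**Theorem 2.1 (Informal).** Suppose $\epsilon\gtrsim1/r$ and $k\gtrsim\epsilon r^2$ in Model 1.1. Then $\tilde O(N_0+\epsilon^2N_0^2)$ sensors suffice to reach any constant relative error in polynomial time, and $\tilde O(N_0)$ suffice in unlimited time. Under Laplace noise, tests of polylogarithmic degree need $\tilde\Omega(\epsilon^2N_0^2)$ sensors whenever this exceeds $N_0$.

To attain this bound we filter the $M_j$ in operator norm. This requires certifying that $\frac1N\sum_j(v^\top Z_jv')^2$ is small for all unit $v,v'$, where $Z_j=M_j-\mathbb EM_j$. The empirical covariance of $\operatorname{vec}Z_j$ is too large for this purpose. We rearrange its entries into $\frac1N\sum_jZ_j\otimes Z_j$, which concentrates at the right rate once the direction $\operatorname{vec}I$ is damped.

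**The role of the noise tail.** The cancellation above needs $(1-\epsilon)m(y)\le1$ for almost every $y$, since variances cannot be negative. This turns out to be the only obstruction.

**Theorem 2.2 (Informal).** In Model 1.2, if $\epsilon<\epsilon_c$ and $k$ exceeds a constant, then $O(n)$ measurements suffice in polynomial time. If $\epsilon>\epsilon_c$, low-degree tests need $\tilde\Omega(n^2/k)$ measurements.

**Comparison with linear regression.** There the sensor average of $ya$ is a vector in $\mathbb R^n$ whose mean is the signal. For small $\epsilon$, Theorem 3.1 therefore reaches constant relative error with $O(N_0+1)$ sensors once $k\gtrsim\epsilon r^2$. No square appears.

**Comparison of our technique with prior work.** Several ingredients are borrowed.

- Symmetrization is from [1], and norm truncation follows [7].
- The filter is from [9]. Its use with semidefinite relaxations of a norm follows [4, 18, 25], and its analysis up to $\epsilon=1/2$ follows [28].
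- Rearranging a fourth moment and treating the identity direction separately come from tensor algorithms [15, 16, 17]. Our relaxation is a weighted form of the realignment criterion [3].
- The hard instance adapts hidden-direction moment matching [12, 13].

What is new is the dependence on $k$ in the upper and lower bounds, the certificate for heavy-tailed sensor averages that attains it, and the threshold $\epsilon_c$.

**Roadmap.** Section 3 collects tools. Section 4 gives the algorithms for Model 1.1. Section 5 gives the lower bounds and the threshold. Proofs are in the appendices.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Let $u=x^*/\|x^*\|$. The letters $v,v'$ denote unit vectors. A tilde marks a quantity computed from corrupted data. Constants $c,C$ are universal unless stated otherwise.

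### 3.1 Robust mean estimation

**Theorem 3.1** ([11, Proposition 1.6]; see also [7, Theorem 3.1]). Take $N$ i.i.d. vectors with covariance $\Sigma$, and let an adversary replace $\epsilon N$ of them. If $\epsilon+\log(1/\delta)/N\le c$, a polynomial-time algorithm estimates their population mean, with probability $1-\delta$, to within
$$C\sqrt{\operatorname{tr}\Sigma/N}+C\sqrt{\|\Sigma\|\,(\epsilon+\log(1/\delta)/N)}.$$

We also need a deterministic version for other norms. It is proved in Appendix B.

**Lemma 3.2 (Filter).** Let $\mathcal W$ be a family of positive semidefinite quadratic forms. Let $P_1,\dots,P_N$ have mean $\bar P$, and suppose that some point $P_0$ satisfies $\frac1N\sum_jq(P_j-P_0)\le s^2$ for all $q\in\mathcal W$. Given $s$, $\epsilon<1/2$, and a list differing from $(P_j)$ in at most $\epsilon N$ places, the filter returns $\hat P$ with
$$q(\hat P-\bar P)^{1/2}\le\frac{4s\sqrt\epsilon}{1-2\epsilon}\qquad\text{for all }q\in\mathcal W.$$
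It maximizes at most $N$ linear functions over $\mathcal W$, each to additive error $s^2$.

### 3.2 Random matrices

**Fact 3.3 (Matrix Bernstein [26, Theorem 1.6]).** Let $B_i$ be independent centered $d\times d$ matrices with $\|B_i\|\le R$. Let $V$ bound both $\|\sum\mathbb EB_iB_i^\top\|$ and $\|\sum\mathbb EB_i^\top B_i\|$. With probability $1-\delta$,
$$\Big\|\sum B_i\Big\|\le C\sqrt{V\log(2d/\delta)}+CR\log(2d/\delta).$$

**Fact 3.4 (Symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12]).** Let $Z_1,\dots,Z_N$ be i.i.d. centered matrices with average $\bar Z$. If $g$ is $1$-Lipschitz and $g(0)=0$, then
$$\mathbb E\sup_{v,v'}\frac1N\sum_jg(v^\top Z_jv')\le\sup_{v,v'}\mathbb Eg(v^\top Z_1v')+C\,\mathbb E\|\bar Z\|.$$

**Fact 3.5 (Little Grothendieck theorem [23, Section 5]).** If $\sum_j|\langle g_j,v\rangle|\le M$ for all unit $v$, there is a probability vector $(p_j)$ such that $\|\sum_jt_jg_j\|^2\le\frac\pi2M^2\sum_jp_jt_j^2$ for all real $t_j$.

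### 3.3 Low-degree tests

For two laws $\mathbb P,\mathbb Q$ of the data, let
$$\operatorname{Adv}_D=\sup_F\frac{\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F}{\sqrt{\operatorname{Var}_{\mathbb Q}F}}.$$
Here $F$ ranges over polynomials of total degree at most $D$ in the sensing vectors. Their coefficients may be arbitrary square-integrable functions of all the responses.

## 4 Robust Phase Retrieval with compromised sensors

This section concerns Model 1.1 with $k\ge2$. We begin with the formal upper bounds.

**Theorem 4.1.** Fix $\bar\epsilon<1/2$ and $\eta\in(0,1)$. There is $C=C(\bar\epsilon,\eta)$ with the following property. Let $\epsilon\le\bar\epsilon$ and $L=\log(4nN/\delta)$, and suppose
$$k\ge C\epsilon r^2,\qquad N\ge CL^3\Big(N_0+\epsilon\big(\epsilon+r^{-4/3}\big)N_0^2\Big).$$
Then Algorithm 1 runs in polynomial time and, with probability $1-\delta$, returns $x_0$ with $\operatorname{dist}(x_0,x^*)\le\eta\|x^*\|$.

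This theorem uses a single dataset. For refinement we follow [1, 7] in drawing fresh data at each step.

**Theorem 4.2 (Gradient descent).** There are universal $c_1,c_2>0$ with the following property. Suppose $\operatorname{dist}(x_0,x^*)\le c_1\|x^*\|$, $\epsilon+\log(1/\delta)/N\le c_2$, and
$$\gamma:=\sqrt{\frac\epsilon k}+\sqrt{\frac{n+\log(1/\delta)}{Nk}}\le\frac{c_2}r.$$
After $P$ polynomial-time steps, each using $N$ fresh sensors, with probability $1-P\delta$,
$$\operatorname{dist}(x_P,x^*)\le2^{-P}\|x^*\|+C\sigma\gamma/\|x^*\|.$$

The error due to corruption is thus $O(\sigma\sqrt{\epsilon/k}/\|x^*\|)$, a factor $\sqrt k$ below that of [7].

**Proposition 4.3 (Unlimited time).** In the setting of Theorem 4.1, if $k\ge C\epsilon r^2$ and $N\ge CN_0\log(2n)$, some estimator has error at most $\eta\|x^*\|$ with probability $0.9$.

**Remark 4.4.** For constant $\epsilon$, both conditions of Proposition 4.3 are necessary up to the logarithm. Take unit signals and noise density $e^{-|t|/\omega}/(2\omega)$ with $\omega\ge1$, so that $r\asymp\omega$. Shifting this density by $\Delta$ gives KL divergence at most $\Delta^2/(2\omega^2)$. One measurement therefore contributes at most $2/\omega^2$ between any two unit signals, and Fano's inequality forces $Nk\gtrsim n\omega^2$.

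By Pinsker's inequality, the laws of one sensor under two orthogonal signals are within total variation $\sqrt k/\omega$. If this is at most $\epsilon/10$, the adversary can turn one dataset into the other with probability $0.9$. Hence $k\gtrsim\epsilon^2r^2$ is necessary for every $N$. This argument also covers $k=1$.

### 4.1 Robust spectral initialization

Split each sensor's measurements into $k'=\lfloor k/2\rfloor$ pairs. From a pair $(a,y),(a',y')$ form
$$b=\frac{a+a'}{\sqrt2},\qquad c=\frac{a-a'}{\sqrt2},\qquad \upsilon=\frac{y-y'}2=\langle b,x^*\rangle\langle c,x^*\rangle+\xi.$$
The vectors $b,c$ are independent standard Gaussians. Conditionally on them, $\xi=(\zeta-\zeta')/2$ has mean zero, variance at most $\sigma^2$, and fourth moment at most $K_4^4$. Pairing within a sensor cancels $\mu_j$ and leaves the corrupted fraction unchanged.

We have $\mathbb E[\upsilon bc^\top]=x^*x^{*\top}$. For a parameter $t\ge1$, let
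$$Y=\upsilon\,bc^\top\,\mathbb I\{|\upsilon|\|b\|\|c\|\le tSn\}.$$
Let $M_j$ be the average of sensor $j$'s $k'$ copies of $Y$. Put $Z_j=M_j-\mathbb EY$ and $\bar Z=\frac1N\sum_jZ_j$.

**Lemma 4.5 (Truncation).** We have $\|\mathbb EY-x^*x^{*\top}\|\le CS/t^3$ and $\operatorname{Cov}(\operatorname{vec}Z_j)\preceq C(S^2/k)I$. Both $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ are at most $CS^2n$.

**The relaxation.** For an $n^2\times n^2$ matrix $W$, let $q_W(Z)=(\operatorname{vec}Z)^\top W\operatorname{vec}Z$. Its realignment is defined by $\mathcal R(W)_{(i,i'),(l,l')}=W_{(i,l),(i',l')}$, so that
$$q_W(Z)=\langle\mathcal R(W),Z\otimes Z\rangle.$$
Let $\Gamma=(I+\operatorname{vec}I\,(\operatorname{vec}I)^\top)^{1/2}$, which satisfies $\|\Gamma\operatorname{vec}A\|^2=\|A\|_F^2+(\operatorname{tr}A)^2$. Define
$$\mathcal W=\{q_W:\ W\succeq0,\ \operatorname{tr}W\le1,\ \|\Gamma\,\mathcal R(W)\,\Gamma\|_*\le2\}.$$
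The matrix $W=\operatorname{vec}(vv'^\top)\operatorname{vec}(vv'^\top)^\top$ has $\mathcal R(W)=(v\otimes v)(v'\otimes v')^\top$, and $\|\Gamma(v\otimes v)\|^2=2$. It is therefore feasible, and
$$\|Z\|^2\le\sup_{q\in\mathcal W}q(Z).\tag{1}$$

**Lemma 4.6 (Certificate).** With probability $1-\delta$,
$$\|\bar Z\|\le CS\Big(\sqrt{\frac{nL}{Nk}}+\frac{tnL}{Nk}\Big),$$
and every $q\in\mathcal W$ satisfies
$$\frac1N\sum_jq(Z_j)\le s^2:=CS^2\Big(\frac1k+\frac nk\sqrt{\frac LN}+\frac{nL^2}{Nk}+\frac{t^2n^2L^3}{Nk^2}\Big).\tag{2}$$

The second term in (2) is the source of $\epsilon^2N_0^2$.

> **Algorithm 1: Spectral initialization.**
>
> **Inputs:** the sensors' data and $\epsilon,S,r,\eta,\delta$.
>
> 1. **Truncation.** Set $t=C_1r^{1/3}$, with $C_1=C_1(\eta)$ large. Compute $\tilde M_1,\dots,\tilde M_N$.
> 2. **Filtering.** Apply Lemma 3.2 with the family $\mathcal W$ and $s$ from (2). Call the result $\hat M$.
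> 3. **Scaling.** Find the top eigenpair $(\hat\lambda,\hat u)$ of $(\hat M+\hat M^\top)/2$. Return $x_0=\max(\hat\lambda,0)^{1/2}\,\hat u$.

The results of this section are proved in Appendix C.

## 5 Lower bounds and the corruption threshold

This section concerns Model 1.2. Let $\nu$ be the law of $y$. For $\epsilon\ge\epsilon_c$ with $\epsilon>0$, define
$$\psi(y)=\frac{1-(1-\epsilon)m(y)}\epsilon\in[0,1/\epsilon].$$
We compare two laws.

- Under $\mathbb Q$, all $a_{ji}\sim\mathcal N(0,I)$ and $y_{ji}\sim\nu$ are independent. There is no signal.
- Under $\mathbb P$, the signal $u$ is uniform on the sphere. Each sensor is independently honest with probability $1-\epsilon$. Otherwise it reports $k$ i.i.d. pairs with $y\sim\nu$ and $a\mid y\sim\mathcal N\big(0,I+(\psi(y)-1)uu^\top\big)$.

For any fixed $\alpha>0$, an adversary with budget $(1+\alpha)\epsilon$ can produce $\mathbb P$, except with probability $e^{-\Omega(\epsilon N)}$.

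Call the noise *$\omega$-flat* if it has a density whose logarithm is $(1/\omega)$-Lipschitz. Laplace, logistic and Student $t$ noise are all flat, with $\omega$ proportional to their scale.

**Theorem 5.1.** Let the noise be $\omega$-flat, with $2/\omega\le\epsilon<1/2$ and $k\ge\epsilon^2\omega^2$. Put $N_1=n\omega^2/k$. Then $\epsilon\ge\epsilon_c$, and for every $T\ge6$,
$$N_1\le N\le\frac{c\,\epsilon^2N_1^2}{T^2D}\quad\Longrightarrow\quad\operatorname{Adv}_D^2\le\frac6T.$$

For Laplace noise we may take $r\asymp\omega$, so $N_1\asymp N_0$. Taking $D$ and $T$ polylogarithmic shows that Theorem 5.1 matches Theorem 4.1.

**Theorem 5.2 (Threshold).** Fix any noise law and $\epsilon\in(0,1/2)$.

(a) Suppose $\epsilon<\epsilon_c$ and let $\eta\in(0,1)$. There is $C$, depending only on the law, $\epsilon$ and $\eta$, such that if $k\ge C$ and $Nk\ge Cn$, then Algorithm 2 has error at most $\eta$ with probability $0.9$. It runs in polynomial time.

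(b) Suppose $\epsilon\ge\epsilon_c$ and $T\ge6$. If $n/k\le N\le c\,\epsilon^2(n/k)^2/(T^2D)$, then $\operatorname{Adv}_D^2\le6/T$.

**Proposition 5.3 (Location of the threshold).** If $0<t<1/2$ and $\mathbb Ee^{t\zeta}<\infty$, then $\epsilon_c\ge2t$. If the noise is $\omega$-flat with $\omega>2$, then
$$\frac1{1+2/\omega}\le m\le\frac1{1-2/\omega},$$
so $\epsilon_c\le2/\omega$. In particular, $\epsilon_c=2/\omega$ for Laplace noise of scale $\omega>2$, and $\epsilon_c=1$ for Gaussian or bounded noise.

**Remark 5.4 (Recovery implies detection).** Assume four moments and the conditions of Proposition 4.3, with a large constant. Its proof gives an efficiently computable statistic $\operatorname{TM}(v,v)$. With large constant probability, simultaneously for all $v$, this statistic is within $1/10$ of $\langle v,u\rangle^2$ under $\mathbb P$ and of $0$ under $\mathbb Q$. An algorithm finding $v$ with $|\langle v,u\rangle|\ge1/2$ would therefore distinguish the two laws on the same data.

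### 5.1 Robust spectral initialization below the threshold

Let $\epsilon<\epsilon_c$. Then $E=\{y:m(y)>1/(1-\epsilon)\}$ has probability $p>0$. Put
$$\lambda=\mathbb E[z^2\mid y\in E],\qquad \Delta=\frac{(1-\epsilon)\lambda-1}8>0.$$
Each sensor supplies the matrix
$$A_j=\frac1{kp}\sum_i\mathbb I\{y_{ji}\in E\}\,a_{ji}a_{ji}^\top,\qquad \mathbb EA_j=\Sigma:=I+(\lambda-1)uu^\top.$$
These matrices stay positive semidefinite under corruption, so the adversary cannot cancel the spike. It can create false spikes, which the following loop removes.

> **Algorithm 2: Spectral initialization below the threshold.**
>
> Start with all weights $w_j=1$ and repeat:
>
> 1. Let $v$ be a top eigenvector of $\sum_jw_j\tilde A_j$.
> 2. Estimate $\Sigma v$ from $\tilde A_1v,\dots,\tilde A_Nv$ by Lemma 3.2, with the parameters in Appendix D.3. Call the estimate $\hat g$.
> 3. If $\|\hat g-v\|\ge2\Delta$, return $(\hat g-v)/\|\hat g-v\|$.
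> 4. Otherwise set $\phi_j=(v^\top\tilde A_jv-1-3\Delta)_+$ and multiply each positive $w_j$ by $1-\phi_j/\max_{l:w_l>0}\phi_l$.

The results of this section are proved in Appendix D.

## 6 Conclusion

Knowing which sensor sent each measurement makes any constant corruption fraction below $1/2$ tolerable at any noise level, provided the sensors are large enough. For efficient recovery, this costs only a constant factor below $\epsilon_c$. Above $\epsilon_c$ it squares the number of sensors, as far as low-degree tests can tell.

Three questions remain. Our algorithm does not cover $\epsilon^2r^2\ll k\ll\epsilon r^2$, a range that is empty for constant $\epsilon$. Algorithm 1 solves semidefinite programs of dimension $n^2$, and a fast version would be useful. Finally, Algorithm 2 uses the noise law, and we have not shown that it can adapt to an unknown one.

## Appendix A. Other related work

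**Phase retrieval.** Li, Ruan and Zhang [21] handle noise without moments and contamination of the responses, with clean sensing vectors. Without an adversary, the function $m$ governs spectral methods [22], and the conditional Hermite moments used in Appendix D define the generative exponent [5].

**Robust statistics.** In Appendix D.3 we pass from a first-moment bound to a large subset of bounded covariance. This idea appears in [25].

## Appendix B. Proof of Lemma 3.2

Start with all weights $w_j=1$. Let $\mu_w$ be the weighted mean of the observed points $\tilde P_j$, and let $V(q)$ be the weighted mean of the scores $\phi_j=q(\tilde P_j-\mu_w)$. Find $q\in\mathcal W$ maximizing $V$ to within $s^2$. If $V(q)\le2s^2/(1-2\epsilon)^2$, return $\mu_w$. Otherwise multiply each positive weight by $1-\phi_j/\max_{l:w_l>0}\phi_l$ and repeat. Each update sets at least one positive weight to zero.

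Let $G$ be the set of unaltered indices and $B$ its complement. We maintain the invariant that $G$ has lost no more weight than $B$. Since $|B|\le\epsilon N<N/2$, the invariant implies
$$w(G)\ge(1-2\epsilon)N,\qquad \alpha:=\frac{w(B)}{w(G)+w(B)}\le\epsilon.\tag{3}$$

Let $\mu_G,\mu_B$ be the weighted means of the two groups, and let $V_G$ be the weighted variance of $G$ with respect to $q$. Put $d^2=q(\mu_G-\mu_B)$, with $d=0$ if $\alpha=0$. The variance decomposition gives $V(q)\ge\alpha(1-\alpha)d^2$. A weighted mean minimizes the weighted sum of $q$, so (3) gives $(1-\alpha)V_G\le s^2/(1-2\epsilon)$. The contribution of $G$ to $V(q)$ is therefore
$$(1-\alpha)(V_G+\alpha^2d^2)\le\frac{s^2}{1-2\epsilon}+\epsilon V(q).$$
This is at most $V(q)/2$ whenever an update occurs. Hence the invariant persists.

At termination, every $q\in\mathcal W$ has $V(q)\le3s^2/(1-2\epsilon)^2$. Thus
$$q(\mu_w-\mu_G)=\alpha^2d^2\le2\epsilon V(q)\le\frac{6\epsilon s^2}{(1-2\epsilon)^2}.$$
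Put $w'_j=w_j\mathbb I\{j\in G\}$. Then $\sum_j(1-w_j')\le2\epsilon N$ and
$$\mu_G-\bar P=-\frac1{w(G)}\sum_j(1-w'_j)(P_j-\bar P).$$
Cauchy–Schwarz gives $q(\mu_G-\bar P)\le2\epsilon s^2/(1-2\epsilon)^2$. The claim follows from $\sqrt6+\sqrt2<4$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 4.5

We first record a comparison. If $Q(b,c)$ is a sum of squares of polynomials of degree at most four, then
$$\mathbb E[\upsilon^pQ]\le CS^p\,\mathbb EQ,\qquad p\in\{2,4\}.\tag{4}$$
Indeed, $\mathbb E[\upsilon^p\mid b,c]\le S^p(1+|\langle b,u\rangle\langle c,u\rangle|)^p$. For each square $f^2$ in $Q$, apply Cauchy–Schwarz and then Gaussian hypercontractivity, $(\mathbb Ef^4)^{1/2}\le3^{\deg f}\,\mathbb Ef^2$.

Taking $Q=(b^\top Ac)^2$ gives $\mathbb E\langle Y,A\rangle^2\le CS^2\|A\|_F^2$, and hence the covariance bound. Taking $Q=\langle b,v\rangle^2\|c\|^2$ bounds $\mathbb EYY^\top$. The bound on $\mathbb EY^\top Y$ is symmetric.

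For the bias,
$$|v^\top(\mathbb EY-x^*x^{*\top})v'|\le(tSn)^{-3}\,\mathbb E\big[\upsilon^4\,|\langle b,v\rangle\langle c,v'\rangle|\,\|b\|^3\|c\|^3\big].$$
The factor multiplying $\upsilon^4$ is at most
$$n\langle b,v\rangle^2\langle c,v'\rangle^2\|b\|^2\|c\|^2+n^{-1}\|b\|^4\|c\|^4.$$
This is a sum of squares with mean $O(n^3)$, so (4) gives the bound $CS/t^3$. ∎

### C.2 Proof of Lemma 4.6

The main step is the following estimate, which is where $\Gamma$ is needed.

**Lemma C.1.** If $\|A\|_F^2+(\operatorname{tr}A)^2=1$, then both $\mathbb E\|Z_j^\top AZ_j\|_F^2$ and $\mathbb E\|Z_jAZ_j^\top\|_F^2$ are at most $CS^4n^2/k^2$.

*Proof.* Let $Y_1,\dots,Y_{k'}$ be the sensor's copies of $Y$. By (4), applied twice in the first line,
$$\mathbb E\|Y_1^\top AY_2\|_F^2\le\mathbb E\big[\upsilon_1^2\upsilon_2^2(b_1^\top Ab_2)^2\|c_1\|^2\|c_2\|^2\big]\le CS^4n^2,$$
$$\mathbb E\|Y_1^\top AY_1\|_F^2\le\mathbb E\big[\upsilon^4(b^\top Ab)^2\|c\|^4\big]\le CS^4n^2.$$
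The second line uses $\mathbb E(b^\top Ab)^2\le2\|A\|_F^2+(\operatorname{tr}A)^2$.

The same bounds hold, with a larger constant, for $Y_i^\circ=Y_i-\mathbb EY$. To see this, expand the products and use Jensen's inequality to replace each $\mathbb EY$ by an independent copy of $Y$.

Now write
$$k'^2Z_j^\top AZ_j=\sum_iY_i^{\circ\top}AY_i^\circ+\sum_{i\ne l}Y_i^{\circ\top}AY_l^\circ.$$
By the triangle inequality, the first sum has $L^2$ norm at most $Ck'S^2n$. In the second sum, terms with different unordered index pairs are orthogonal, because some centered factor occurs exactly once in their inner product. So its $L^2$ norm is also at most $Ck'S^2n$. Dividing by $k'^2$ proves the first bound. The second follows by exchanging $b$ and $c$. ∎

We now prove Lemma 4.6. We have $\|Y^\circ_i\|\le2tSn$. Fact 3.3 and Lemma 4.5 give the bound on $\bar Z$ with probability $1-\delta/3$. With a union bound, they also give, with probability $1-\delta/3$,
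$$\max_j\|Z_j\|\le R:=CS\Big(\sqrt{\frac{nL}k}+\frac{tnL}k\Big).\tag{5}$$

Define
$$B_j=\Gamma^{-1}(Z_j\otimes Z_j)\Gamma^{-1}\,\mathbb I\{\|Z_j\|\le R\}.$$
Since $\|\Gamma^{-1}\|\le1$, we have $\|B_j\|\le R^2$. For a unit vector $e\in\mathbb R^{n^2}$, define $A$ by $\operatorname{vec}A=\Gamma^{-1}e$. Then $A$ satisfies the hypothesis of Lemma C.1, and
$$\|B_j^\top e\|\le\|Z_j^\top AZ_j\|_F,\qquad\|B_je\|\le\|Z_jAZ_j^\top\|_F.$$
Both $\|\mathbb EB_jB_j^\top\|$ and $\|\mathbb EB_j^\top B_j\|$ are therefore at most $CS^4n^2/k^2$. By Fact 3.3, with probability $1-\delta/3$,
$$\Big\|\frac1N\sum_j(B_j-\mathbb EB_j)\Big\|\le CS^2\frac nk\sqrt{\frac LN}+\frac{CR^2L}N.\tag{6}$$

On the event (5), every $q_W\in\mathcal W$ satisfies
$$\frac1N\sum_jq_W(Z_j)=\Big\langle\Gamma\mathcal R(W)\Gamma,\frac1N\sum_jB_j\Big\rangle\le\mathbb E\big[q_W(Z_1)\mathbb I\{\|Z_1\|\le R\}\big]+2\Big\|\frac1N\sum_j(B_j-\mathbb EB_j)\Big\|.$$
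Since $W\succeq0$ and $\operatorname{tr}W\le1$, the expectation is at most $CS^2/k$ by Lemma 4.5. Substituting (5) and (6) gives (2). ∎

### C.3 Proof of Theorem 4.1

On the event of Lemma 4.6, apply Lemma 3.2 with $P_j=M_j$ and $P_0=\mathbb EY$. Together with (1) and Lemma 4.5, this gives
$$\|\hat M-x^*x^{*\top}\|\le\frac{CS}{t^3}+\|\bar Z\|+\frac{4s\sqrt\epsilon}{1-2\bar\epsilon}.$$
Substitute $t=C_1r^{1/3}$ and $n/k=N_0/r^2$, and use $r\ge1$. The first term is $CC_1^{-3}S/r$. For the others,
$$\frac{\|\bar Z\|}{S/r}\le C\sqrt{\frac{LN_0}N}+CC_1\frac{LN_0}N,$$
$$\frac{\epsilon s^2}{(S/r)^2}\le C\Big(\frac{\epsilon r^2}k+\sqrt{\frac{L\epsilon^2N_0^2}N}+\frac{L^2N_0}N+C_1^2\,\frac{L^3\epsilon r^{-4/3}N_0^2}N\Big).$$
Choose $C_1$ large, and then choose the constant in the theorem large. The total is then at most $c\eta S/r\le c\eta\|x^*\|^2$, with $c$ as small as we wish. Symmetrizing $\hat M$ does not increase this error. Weyl's inequality and the Davis–Kahan theorem give $\operatorname{dist}(x_0,x^*)\le\eta\|x^*\|$.

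Truncation ensures $\|\tilde M_j\|\le tSn$ for every sensor, including compromised ones. The set $\mathcal W$ is bounded, has a semidefinite description, and contains a ball of inverse-polynomial radius. Each of the at most $N$ optimizations therefore takes polynomial time. ∎

### C.4 Proof of Theorem 4.2

Choose the sign of $x^*$ so that the current iterate is $x=x^*+h$ with $\|h\|\le c_1\|x^*\|$. Each fresh sensor averages the vectors
$$g=\big(\upsilon-\langle b,x\rangle\langle c,x\rangle\big)\langle c,x\rangle\,b$$
over its pairs. Their mean is
$$\mathbb Eg=\langle x^*,x\rangle x^*-\|x\|^2x=-\|x^*\|^2(I+uu^\top)h+O(\|x^*\|\|h\|^2).$$

The first factor of $g$ equals $\xi+b^\top(x^*x^{*\top}-xx^\top)c$, and $\|x^*x^{*\top}-xx^\top\|_F\le3\|x^*\|\|h\|$. Hölder's inequality and hypercontractivity give
$$\mathbb E\langle g,v\rangle^2\le C\|x^*\|^2(\sigma+\|x^*\|\|h\|)^2.$$
Averaging within a sensor divides the covariance by $k'$. Theorem 3.1 thus returns, with probability $1-\delta$, a vector $\hat g$ with
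$$\|\hat g-\mathbb Eg\|\le C\gamma\|x^*\|(\sigma+\|x^*\|\|h\|).$$

Set $x^+=x+2\hat g/(3\|x\|^2)$. Since $\|I-\frac23(I+uu^\top)\|=\frac13$,
$$\|x^+-x^*\|\le\Big(\frac13+Cc_1+C\gamma\Big)\|h\|+\frac{C\sigma\gamma}{\|x^*\|}\le\frac{\|h\|}2+\frac{C\sigma\gamma}{\|x^*\|}$$
for small $c_1,c_2$. We have $\sigma\gamma\le c_2\|x^*\|^2$, so taking $c_2$ small relative to $c_1$ keeps $x^+$ in the ball. Induction completes the proof. ∎

### C.5 Proof of Proposition 4.3

Use the matrices $M_j$ of Algorithm 1. Integrating Fact 3.3 gives
$$\mathbb E\|\bar Z\|\le CS\Big(\sqrt{\frac{n\log2n}{Nk}}+\frac{tn\log2n}{Nk}\Big).$$
If $\epsilon=0$, the average of the $M_j$ suffices. Otherwise put $\ell=S/\sqrt{\epsilon k}$ and
$$\Xi=\sup_{v,v'}\frac1N\sum_j\big(|v^\top Z_jv'|-\ell\big)_+.$$
Since $(|x|-\ell)_+\le x^2/\ell$, Fact 3.4 gives $\mathbb E\Xi\le CS\sqrt{\epsilon/k}+C\,\mathbb E\|\bar Z\|$. Every set $J$ of at most $2\epsilon N$ indices satisfies $\frac1N\sum_{j\in J}|v^\top Z_jv'|\le2\epsilon\ell+\Xi$.

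Let $\operatorname{TM}(v,v')$ be the average of the numbers $v^\top\tilde M_jv'$ after removing the $\lfloor\epsilon N\rfloor$ largest and the $\lfloor\epsilon N\rfloor$ smallest. It lies between the averages of the lowest and of the highest $N-2\lfloor\epsilon N\rfloor$ clean values. Hence
$$\sup_{v,v'}\big|\operatorname{TM}(v,v')-\langle v,x^*\rangle\langle v',x^*\rangle\big|\le\frac{\|\bar Z\|+2\epsilon\ell+\Xi}{1-2\epsilon}+\frac{CS}{t^3}.$$
By Markov's inequality, the right side is at most $c\eta S/r$ with probability $0.9$. So far we have used only $S\ge K_4+\|x^*\|^2$, so this also holds for $x^*=0$, as Remark 5.4 requires.

Choose $\hat M$ to minimize $\sup_{v,v'}|\operatorname{TM}(v,v')-v^\top\hat Mv'|$. Then $\|\hat M-x^*x^{*\top}\|\le2c\eta\|x^*\|^2$, and step 3 of Algorithm 1 gives the estimate. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 5.3

Suppose $0<t<1/2$ and $\mathbb Ee^{t\zeta}<\infty$. Independence gives
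$$\operatorname{ess\,sup}m\ge\frac{\mathbb E[z^2e^{ty}]}{\mathbb Ee^{ty}}=\frac1{1-2t},$$
which is the first claim.

Now let the noise have an $\omega$-flat density $f$. The law of $z$ given $y$ is the standard Gaussian reweighted by $f(y-z^2)$. Equivalently, it is $\mathcal N(0,(1-2/\omega)^{-1})$ reweighted by $f(y-z^2)e^{-z^2/\omega}$. This weight is nonincreasing in $z^2$, so it cannot increase the mean of $z^2$. That proves the upper bound on $m$. The lower bound follows in the same way, because $f(y-z^2)e^{z^2/\omega}$ is nondecreasing in $z^2$. ∎

### D.2 Proofs of Theorems 5.1 and 5.2(b)

Let $h_\ell$ be the orthonormal Hermite polynomials. Define the conditional moments of honest and compromised measurements by
$$f_\ell(y)=\mathbb E[h_\ell(z)\mid y],\qquad g_\ell(y)=\mathbb E_{z'\sim\mathcal N(0,\psi(y))}h_\ell(z').$$
Both vanish for odd $\ell$, and $f_0=g_0=1$. The definition of $\psi$ gives
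$$(1-\epsilon)f_2+\epsilon g_2=0.\tag{7}$$

**Lemma D.1.** Suppose $\mathbb Ef_\ell^2\le\theta^2$ for all $\ell\ge1$, and $|\psi-1|\le\beta$ with $\beta\ge1$. Put $\kappa=k^2\theta^4/\epsilon^2+k\theta^2\beta^2$. If $T\ge6$ and
$$TD\,(\beta^2+k\theta^2/\epsilon^2)\le cn,\qquad T^2DN\kappa\le cn^2,\tag{8}$$
then $\operatorname{Adv}_D^2\le6/T$.

*Proof.* **Step 1: Hermite expansion.** The responses have the same law under $\mathbb P$ and $\mathbb Q$. Under $\mathbb P$ they are independent of $u$ and of which sensors are honest. Expanding a test in the multivariate Hermite basis $H_I$ and applying Cauchy–Schwarz gives
$$\operatorname{Adv}_D^2\le\mathbb E_y\sum_{1\le|I|\le D}\big(\mathbb E_{\mathbb P}[H_I\mid y]\big)^2.$$

Suppose a vector $a$ has an independent standard Gaussian component orthogonal to $u$. For $|I|=\ell$,
$$\mathbb EH_I(a)=\sqrt{\ell!/I!}\;u^I\,\mathbb Eh_\ell(\langle a,u\rangle).$$
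Also $\sum_{|I|=\ell}(\ell!/I!)\,u^Iu'^I=\langle u,u'\rangle^\ell$. Writing each square using an independent copy $u'$ of $u$, we obtain
$$\operatorname{Adv}_D^2\le\sum_{1\le d\le D/2}c_d\,\mathbb E\langle u,u'\rangle^{2d}.\tag{9}$$
Here $c_d\ge0$ is the coefficient of $\rho^{2d}$ in $\Phi(\rho)^N$, where
$$\Phi(\rho)=\sum_{\ell_1,\dots,\ell_k\ge0}\rho^{\ell_1+\dots+\ell_k}\,\mathbb E\Big((1-\epsilon)\prod_if_{\ell_i}(y_i)+\epsilon\prod_ig_{\ell_i}(y_i)\Big)^2.$$

**Step 2: one sensor.** The constant term of $\Phi$ is $1$, and its quadratic term vanishes by (7). Let
$$F=\sum_{d\ge1}\rho^{2d}\,\mathbb Ef_{2d}^2,\qquad G=\sum_{d\ge1}\rho^{2d}\,\mathbb Eg_{2d}^2.$$
Write $[\,\cdot\,]_{\ge4}$ for the terms of degree at least four. Then
$$\Phi-1\le2\big[(1+F)^k\big]_{\ge4}+2\epsilon^2\big[(1+G)^k\big]_{\ge4}.$$

We have $g_{2d}=(\psi-1)^d\sqrt{(2d)!}/(2^dd!)$, so $|g_{2d}|\le|\psi-1|^d$. By (7), $\mathbb E(\psi-1)^2\le2\theta^2/\epsilon^2$. Hence $\mathbb Eg_{2d}^2\le2\theta^2\beta^{2d-2}/\epsilon^2$.

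Assume $\rho^2(\beta^2+k\theta^2/\epsilon^2)\le1/4$. Summing geometric series gives
$$F\le2\theta^2\rho^2,\quad[F]_{\ge4}\le2\theta^2\rho^4,\quad G\le\frac{4\theta^2\rho^2}{\epsilon^2},\quad[G]_{\ge4}\le\frac{4\theta^2\beta^2\rho^4}{\epsilon^2}.$$
In particular $kG\le1$, so $[(1+G)^k]_{\ge4}\le(kG)^2+k[G]_{\ge4}$. The same holds for $F$. Therefore
$$\Phi(\rho)\le1+40\kappa\rho^4.\tag{10}$$

**Step 3: summation.** We have $\mathbb E\langle u,u'\rangle^{2d}\le(2d-1)!!/n^d\le(d/n)^d$. For each $d\le D/2$, take $\rho^2=Td/n$. The first condition in (8) makes (10) applicable. Since $c_d\le\Phi(\rho)^N/\rho^{2d}$, the $d$-th term of (9) is at most
$$T^{-d}\exp\big(40N\kappa T^2d^2/n^2\big)\le(e/T)^d,$$
by the second condition in (8). The sum is at most $e/(T-e)\le6/T$. ∎

**Proof of Theorem 5.2(b).** Jensen's inequality allows $\theta=1$, and we may take $\beta=1/\epsilon$. Then $\kappa\le2k^2/\epsilon^2$, so the upper bound on $N$ gives the second condition in (8). Combined with $N\ge n/k$, it gives $T^2D\le c\epsilon^2n/k$, which implies the first. ∎

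**Proof of Theorem 5.1.** Proposition 5.3 gives $\epsilon\ge\epsilon_c$ and $-1\le\psi-1\le2/(\epsilon\omega)\le1$. So we may take $\beta=1$.

We claim that we may take $\theta=C/\omega$. This is immediate for $\omega<8$. For $\omega\ge8$, let
$$\Lambda(z,y)=\frac{f(y-z^2)}{\mathbb E_{z'\sim\mathcal N(0,1)}f(y-z'^2)}$$
be the density of $z$ given $y$ relative to the standard Gaussian. Comparing the numerator and the denominator with $f(y)$ gives $|\log\Lambda|\le(z^2+C)/\omega$. Hence
$$|\Lambda-1|\le C\omega^{-1}(1+z^2)e^{z^2/8}.$$
For $\ell\ge1$, Cauchy–Schwarz gives $f_\ell(y)^2\le\mathbb E_{z\sim\mathcal N(0,1)}(\Lambda-1)^2\le C/\omega^2$, proving the claim.

Since $k\ge\epsilon^2\omega^2$, we now have
$$\kappa\le\frac{Cn^2}{\epsilon^2N_1^2},\qquad\beta^2+\frac{k\theta^2}{\epsilon^2}\le\frac{Cn}{\epsilon^2N_1}.$$
The upper bound on $N$ gives the second condition in (8). Combined with $N\ge N_1$, it gives the first. ∎

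### D.3 Proof of Theorem 5.2(a)

Here let $Z_j=A_j-\Sigma$. Let $\delta_0>0$ be a small constant depending on $\epsilon$, $\Delta$ and $\eta$.

**Step 1: a uniform first-moment bound.** A variance calculation gives $\mathbb E|v^\top Z_jv'|\le\sqrt3/(p\sqrt k)$. The vectors $\mathbb I\{y\in E\}a$ have sub-Gaussian norm $O(1)$. The sample second-moment bound [27, Remark 5.40] therefore gives
$$\mathbb E\|\bar Z\|\le\frac Cp\Big(\sqrt{\frac n{Nk}}+\frac n{Nk}\Big).$$
By Fact 3.4 and Markov's inequality, if $k$ and $Nk/n$ are large enough, then with probability $0.9$,
$$\frac1N\sum_j|v^\top Z_jv'|\le\delta_0\qquad\text{for all }v,v'.\tag{11}$$
The rest of the proof is deterministic.

**Step 2: estimating $\Sigma v$.** Fix any $v$, which may depend on the data. Put $\epsilon_1=(1/2-\epsilon)/2$. Apply Fact 3.5 to the vectors $Z_jv$ with $M=N\delta_0$, and let $J=\{j:p_j\le1/(\epsilon_1N)\}$. This set omits at most $\epsilon_1N$ indices. Restricting Fact 3.5 to coefficients supported on $J$ gives
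$$\frac1N\sum_{j\in J}\langle Z_jv,v'\rangle^2\le s^2:=\frac{\pi\delta_0^2}{2\epsilon_1}\qquad\text{for all }v'.$$

Define $P_j=A_jv$ for $j\in J$ and $P_j=\Sigma v$ otherwise. Their mean is within $s$ of $\Sigma v$. The observed vectors $\tilde A_jv$ differ from them in at most $(\epsilon+\epsilon_1)N$ places. Run Lemma 3.2 with this fraction, this $s$, and the forms $x\mapsto\langle x,v'\rangle^2$. Each optimization is an eigenvalue computation. For small $\delta_0$,
$$\|\hat g-\Sigma v\|\le s+\frac{4s}{1-2(\epsilon+\epsilon_1)}\le\eta\Delta.\tag{12}$$

**Step 3: correctness on return.** The vector $\Sigma v-v$ is a multiple of $u$. If $\|\hat g-v\|\ge2\Delta$, then (12) shows that the angle between $\hat g-v$ and the line through $u$ has sine at most $\eta/2$. The output is therefore within $\eta$ of $\pm u$.

**Step 4: termination.** We maintain the invariant of Appendix B, and hence (3). Let $\bar A$ be the weighted mean of the $\tilde A_j$. Every $\tilde A_j$ is positive semidefinite, so (3) and (11) give
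$$v^\top\bar Av\ge u^\top\bar Au\ge(1-\epsilon)\lambda-\frac{\delta_0}{1-2\epsilon}\ge1+7\Delta,$$
provided $\delta_0\le(1-2\epsilon)\Delta$. Consequently
$$\sum_jw_j\phi_j\ge4\Delta(1-2\epsilon)N\ge4\delta_0N.$$

If the algorithm does not return, then (12) gives $v^\top\Sigma v\le1+3\Delta$. Every honest sensor then has $\phi_j\le|v^\top Z_jv|$, so by (11) the honest sensors contribute at most $\delta_0N$ to this sum. The update therefore preserves the invariant.

Each update sets a positive weight to zero, while (3) keeps the total weight positive. The algorithm must thus return within $N$ iterations. ∎
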